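# The Optimal Asymptotic Variance of Perfectly Ranked Judgment Post-stratification with Adaptive Class Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-parametric estimation of the expectation of $g(X)$ from a Judgment Post-stratification (JPS) sample whose ranking class sizes may depend on the data, subject to an average class size of at most $H$. For perfect ranking, a continuous population and $0<V(g(X))<\infty$, we obtain a variance lower bound that holds for all such designs, all unbiased estimators and all sample sizes. We construct an unbiased procedure that attains the bound asymptotically without knowledge of the population. The bound is always strictly below the variance of the Balanced Ranked Set Sampling (BRSS) estimator with class size $H$. For the mean of a Pareto population with shape $\alpha>2$, the attainable asymptotic efficiency is of order $H$, whereas no unbiased estimator based on BRSS, or on JPS with equal class sizes, has efficiency above $2H^{1-2/\alpha}$. We also give stopping rules for the class size, with estimators that remain unbiased when units are ranked by an imperfect score. Under perfect ranking and a smoothness and tail condition, rules tuned to the population attain the bound to first order as $H\to\infty$, and a rule depending only on $H$ attains its order.

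# 1 Introduction

Judgment post-stratification was introduced by MacEachern et al. (2004). One measures a Simple Random Sample (SRS) $X_1,\dots,X_n$ and finds the rank of each $X_i$ in a ranking class made of $X_i$ and $H-1$ unmeasured auxiliary units. The ranks then define post-strata. In the ranked set sampling of McIntyre (1952), ranking comes first and determines which units are measured.

Let $\mu_g$ and $\sigma_g^2$ be the mean and variance of $g(X)$, and let $X_{r:H}$ be the $r$th order statistic of $H$ observations. Under perfect ranking, the BRSS estimator of $\mu_g$ has variance $W_H/n$, where

$$W_H=\frac1H\sum_{r=1}^H V\big(g(X_{r:H})\big).$$

For the population mean, its efficiency $\sigma_g^2/W_H$ with respect to SRS is at most $(H+1)/2$ (Takahasi and Wakimoto, 1968).

Dastbaravarde et al. (2012) studied a class of JPS estimators that contains the standard estimator and that of Frey and Feeman (2012). They showed that no member is more efficient than BRSS with the same $H$, and that the standard estimator has asymptotic variance $W_H$. They observed that JPS can afford larger classes, since only one rank per class is needed, and can overtake BRSS in this way. Their recommended class sizes exclude very skewed and heavy tailed populations, for which they found small gains. Likelihood methods that exploit perfect ranking were studied by Kvam and Samaniego (1994), Huang (1997), and Dümbgen and Zamanzade (2020). The last of these papers also allows unequal class sizes that are fixed in advance. We know of no earlier work on JPS class sizes chosen from the data.

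In this paper, we determine how much the freedom to choose class sizes is worth when no additional auxiliary units are allowed. Section 2 gives a lower bound under perfect ranking and a procedure that attains it asymptotically. Section 3 shows that, in large samples, this procedure is more efficient than the BRSS estimator for every continuous population with $0<\sigma_g^2<\infty$. For the Pareto mean and for the CDF at a point, it improves by a power of $H$ on every unbiased estimator based on BRSS or ordinary JPS. Section 4 treats stopping rules, which preserve unbiasedness when ranking is by an imperfect score. Section 5 concludes.

Several tools are borrowed. Allocating binary threshold observations in proportion to $\sqrt{F(1-F)}$ is familiar in contingent valuation (Duffield and Patterson, 1991); see Lau and Scarlett (2026) for rates in one-bit mean estimation. The link between optimal allocation and a squared $\ell_1$ penalty goes back to Elfving (1952); see Sagnol and Pauwels (2019) for a penalized form. Theorem 4 uses a taut string argument, as in Mammen and van de Geer (1997). The first stopping rule of Section 4 is of the type introduced by Bickel and Yahav (1967).

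# 2 Estimation using JPS data with adaptive class sizes

Throughout, the population CDF $F$ is continuous, $0<\sigma_g^2<\infty$, $H\ge2$ is an integer and $m=H-1$. Ranking is perfect in Sections 2 and 3.

An *adaptive JPS design* first measures $X_1,\dots,X_n$. At each step $t=1,2,\dots$ it either stops or chooses an index $i_t$, using all previous observations and possibly independent randomization. If it chooses $i_t$, a new auxiliary unit $Y_t$ is drawn from $F$, and only $Z_t=I\{Y_t\le X_{i_t}\}$ is recorded. Thus each auxiliary unit joins the ranking class of one measured unit.

We require the total number $T$ of auxiliary units to be bounded by a constant, which may depend on $n$. The design has *budget* $H$ if

$$E(T)\le n(H-1)$$

for every continuous population. Ordinary JPS is such a design, and BRSS uses the same number of unmeasured units.

Let $U=F(X)$ and $\gamma=g\circ F^{-1}$, so that $U$ is uniform and $g(X)=\gamma(U)$ a.s. For functions in $L^2(0,1)$, write

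$$\langle a,h\rangle=COV\big(a(U),h(U)\big),\qquad \|h\|^2=\langle h,h\rangle .$$

Let $\chi_s$ be the indicator of $(0,s]$, and let $w(s)=\|\chi_s\|=\sqrt{s(1-s)}$. Define

$$\Lambda(h)=\int_0^1 w\,|dh|,$$

where $dh$ is the distributional derivative of $h$. If $dh$ is not a locally finite measure, set $\Lambda(h)=\infty$. Our bound is

$$L_H=\inf_h J(h),\qquad J(h)=\|\gamma-h\|^2+\frac{\Lambda(h)^2}{H-1}. \tag{1}$$

For $a\in L^2(0,1)$, we always write $A(s)=\langle a,\chi_s\rangle$, and we set

$$\|a\|_*=\sup_{0<s<1}\frac{|A(s)|}{w(s)},\qquad D(a)=2\langle\gamma,a\rangle-\|a\|^2-m\|a\|_*^2 .$$

By the Cauchy–Schwarz inequality, $\|a\|_*\le\|a\|$. The following lemma gives the dual form of (1).

**Lemma 1.** *(i) If $\Lambda(h)<\infty$, then $\|h\|\le\Lambda(h)$ and $\langle h,a\rangle=-\int A\,dh$. In particular, $|\langle h,a\rangle|\le\Lambda(h)\|a\|_*$.*

*(ii) The infimum in (1) may be restricted to step functions with finitely many jumps. Moreover, $L_H=\sup_a D(a)$, and the supremum may be restricted to bounded $a$.*

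***Proof:*** (i) The function $u\mapsto-\int(\chi_s(u)-s)\,dh(s)$ is well defined and has derivative $dh$. So it equals $h$ a.e., up to a constant. Minkowski's integral inequality and Fubini's theorem give the two assertions.

(ii) By part (i), for all $a$ and all $h$ with $\Lambda(h)<\infty$,

$$2\langle\gamma,a\rangle=2\langle\gamma-h,a\rangle+2\langle h,a\rangle\le\|\gamma-h\|^2+\|a\|^2+\frac{\Lambda(h)^2}{m}+m\|a\|_*^2 .$$

Hence $\sup D\le L_H\le L'$, where $L'$ is the infimum of $J$ over step functions.

Take step functions $h_k$ with $J(h_k)\to L'$. The parallelogram law and convexity of $\Lambda^2$ give

$$L'\le J\Big(\frac{h_k+h_l}2\Big)\le\frac{J(h_k)+J(h_l)}2-\frac{\|h_k-h_l\|^2}{4}.$$

So $\gamma-h_k$ converges in $\|\cdot\|$ to some $a$, and $\Lambda(h_k)$ converges to some $\lambda$, with $L'=\|a\|^2+\lambda^2/m$.

Apply $J\ge L'$ to $h_k+\varepsilon\chi_s$ and to $(1+\varepsilon)h_k$, and let $k\to\infty$. This gives

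$$\|a-\varepsilon\chi_s\|^2+\frac{(\lambda+|\varepsilon|w(s))^2}{m}\ge L',\qquad \|a-\varepsilon(\gamma-a)\|^2+\frac{(1+\varepsilon)^2\lambda^2}{m}\ge L'.$$

Letting $\varepsilon\to0$ from both sides yields $\|a\|_*\le\lambda/m$ and $\langle a,\gamma-a\rangle=\lambda^2/m$. Therefore

$$D(a)=\|a\|^2+2\lambda^2/m-m\|a\|_*^2\ge L'.$$

Finally, $D$ is continuous on $L^2$, in which bounded functions are dense. □

### 2.1 A lower bound

An estimator is called *unbiased* if it is unbiased for every continuous population under which $g(X)$ has finite variance. Let $\mathcal N(\varepsilon)$ be the set of CDFs $\tilde F\ll F$ with $|d\tilde F/dF-1|\le\varepsilon$. Fix any positive sequence with $\varepsilon_n\to0$ and $n\varepsilon_n^2\to\infty$. The *local risk* of an estimator $\hat\mu$ is

$$\mathcal R_n(\hat\mu)=\sup_{\tilde F\in\mathcal N(\varepsilon_n)}nE_{\tilde F}\big(\hat\mu-\mu_g(\tilde F)\big)^2 .$$

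**Theorem 1.** *Consider adaptive JPS designs with budget $H$ and perfect ranking.*

*(i) For every $n$, every design and every unbiased estimator, $nV(\hat\mu)\ge L_H$.*

*(ii) For every sequence of designs and estimators, biased or not, $\liminf_n\mathcal R_n(\hat\mu_n)\ge L_H$.*

***Proof:*** Let $a$ be bounded, with $\int a=0$ and $\|a\|>0$. For $\rho=|\theta|\,\|a\|_\infty<1$, define $dF_\theta=(1+\theta\,a\circ F)\,dF$. Then

$$\mu_g(F_\theta)=\mu_g+\theta\langle\gamma,a\rangle,\qquad F_\theta(X_i)=U_i+\theta A(U_i),$$

where $U_i=F(X_i)$. The choices made by the design cancel from the likelihood ratio of $F_\theta$ to $F$, which is

$$\prod_{i=1}^n\big(1+\theta a(U_i)\big)\prod_{t\le T}(1+\theta\xi_t),\qquad \xi_t=\frac{A(U_{i_t})(Z_t-U_{i_t})}{w^2(U_{i_t})}.$$

Since $|A(u)|\le\|a\|_\infty\min(u,1-u)$, we have $|\xi_t|\le\|a\|_\infty$. The likelihood ratio is thus a polynomial in $\theta$ with bounded degree and bounded coefficients. This justifies differentiation under expectations.

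The score is a sum of martingale differences, so the Fisher information is

$$\mathcal I(\theta)=n\int\frac{a^2}{1+\theta a}+E_\theta\sum_{t\le T}A^2(U_{i_t})\Big(\frac1{F_\theta(X_{i_t})}+\frac1{1-F_\theta(X_{i_t})}\Big).$$

Since $F_\theta\ge(1-\rho)F$ and $1-F_\theta\ge(1-\rho)(1-F)$,

$$\mathcal I(\theta)\le\frac1{1-\rho}\Big(n\|a\|^2+E_\theta\sum_{t\le T}\frac{A^2(U_{i_t})}{w^2(U_{i_t})}\Big)\le\frac{nQ}{1-\rho}, \tag{2}$$

where $Q=\|a\|^2+m\|a\|_*^2$. The last inequality uses the budget.

(i) The Cramér–Rao inequality at $\theta=0$ gives

$$nV(\hat\mu)\ge\langle\gamma,a\rangle^2/Q\ge2\langle\gamma,a\rangle-Q=D(a).$$

Lemma 1 completes the proof.

(ii) Let $\tau=\varepsilon_n/\|a\|_\infty$. Give $\theta$ the prior density $\tau^{-1}\cos^2(\pi\theta/2\tau)$ on $[-\tau,\tau]$, whose Fisher information is $\pi^2/\tau^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk is at least

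$$\frac{\langle\gamma,a\rangle^2}{\sup_{|\theta|\le\tau}\mathcal I(\theta)+\pi^2/\tau^2}.$$

By (2) and $n\tau^2\to\infty$, we obtain $\liminf\mathcal R_n\ge\langle\gamma,a\rangle^2/Q\ge D(a)$. Lemma 1 applies again. □

### 2.2 A procedure that attains the bound

Let $G(s)=\int_0^s(\mu_g-\gamma)=-\langle\gamma,\chi_s\rangle$. Consider $N$ measured units with ordered values $X_{(1)}<\dots<X_{(N)}$. Put $U_{(j)}=F(X_{(j)})$ and $p_j=j/(N+1)$, and fix a step function $h=\sum_j b_j\chi_{p_j}$.

For each $j$ with $b_j\ne0$, compare $X_{(j)}$ with a fixed number $M_j\ge1$ of auxiliary units. Let $\hat U_j$ be the proportion of these units that fall below $X_{(j)}$. With sums over these $j$ only, define

$$\hat\mu_h=\frac1N\sum_{i=1}^N g(X_i)+\sum_j b_j(\hat U_j-p_j). \tag{3}$$

**Lemma 2.** *The estimator $\hat\mu_h$ is unbiased, and*

$$N\,V(\hat\mu_h)=\sigma_g^2+2\sum_j b_jE\,G(U_{(j)})+\frac{N}{N+2}\|h\|^2+\frac{N(N+1)}{N+2}\sum_j\frac{b_j^2w^2(p_j)}{M_j}.$$

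***Proof:*** Given the measured values, the $\hat U_j$ are independent, with means $U_{(j)}$ and variances $w^2(U_{(j)})/M_j$. The uniform order statistics satisfy

$$E\,U_{(j)}=p_j,\qquad COV(U_{(j)},U_{(l)})=\frac{\langle\chi_{p_j},\chi_{p_l}\rangle}{N+2},\qquad E\,w^2(U_{(j)})=\frac{N+1}{N+2}w^2(p_j).$$

These identities give unbiasedness and the last two terms.

For the cross term, let $f_j$ be the density of $U_{(j)}$. The derivative of $u\mapsto E(U_{(j)}\mid U_1=u)$ is the conditional probability that $U_1$ has rank $j$, which is $f_j(u)/N$. So this function equals $-N^{-1}\int\chi_s(u)f_j(s)\,ds$, up to a constant. By symmetry,

$$COV\Big(\frac1N\sum_i\gamma(U_i),\,U_{(j)}\Big)=COV\big(\gamma(U_1),U_{(j)}\big)=\frac1N E\,G(U_{(j)}).\qquad\square$$

We now choose $h$ from the data. Let $n\ge4$ and $\ell=\lfloor\sqrt n\rfloor$. Let $N$ be the largest integer not exceeding $n-\ell$ such that $\ell$ divides $N+1$.

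1. Use the first $\ell$ measured units as a pilot sample. On $((j-1)/\ell,\,j/\ell]$, let $\hat\gamma$ equal $g$ evaluated at the $j$th smallest pilot value.
2. Let $\hat h$ be the unique minimizer of $\hat J(h)=\|\hat\gamma-h\|^2+\Lambda(h)^2/m$ over the span $\mathcal S_\ell$ of $\chi_{1/\ell},\dots,\chi_{(\ell-1)/\ell}$. This is a finite-dimensional convex problem.
3. Write $\hat h=\sum_j b_j\chi_{p_j}$. Apply (3) to the next $N$ measured units, with
$$M_j=\big\lceil Nm\,|b_j|\,w(p_j)/\Lambda(\hat h)\big\rceil .$$
If $\hat h=0$, draw no auxiliary units.

Denote the resulting estimator by $\hat\mu_{\rm ad}$.

**Theorem 2.** *This design never uses more than $n(H-1)$ auxiliary units. Under perfect ranking, $\hat\mu_{\rm ad}$ is unbiased, and for fixed $H$,*

$$\lim_{n\to\infty}nV(\hat\mu_{\rm ad})=\lim_{n\to\infty}\mathcal R_n(\hat\mu_{\rm ad})=L_H .$$

*Thus both bounds in Theorem 1 are asymptotically sharp, for every continuous $F$ with $0<\sigma_g^2<\infty$.*

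***Proof:*** At most $\ell-1$ coefficients are nonzero. Hence $\sum_jM_j\le Nm+\ell-1\le nm$.

Given the pilot sample, Lemma 2 applies, and the conditional mean of $\hat\mu_{\rm ad}$ is $\mu_g$. Set

$$\eta_N(\gamma)=\max_{j\le N}\frac{|E\,G(U_{(j)})-G(p_j)|}{w(p_j)},\qquad d_\ell(\gamma)=\big(E\|\hat\gamma-\gamma\|^2\big)^{1/2}.$$

We have $\langle\gamma,\hat h\rangle=-\sum b_jG(p_j)$ and $\Lambda(\hat h)=\sum|b_j|w(p_j)$. By the choice of $M_j$, the last term in Lemma 2 is at most $\Lambda(\hat h)^2/m$. Therefore

$$N\,V(\hat\mu_{\rm ad}\mid\text{pilot})\le J(\hat h)+2\eta_N(\gamma)\Lambda(\hat h).$$

The triangle inequality gives $|J(h)^{1/2}-\hat J(h)^{1/2}|\le\|\hat\gamma-\gamma\|$ on $\mathcal S_\ell$. So, for every $h\in\mathcal S_\ell$,

$$J(\hat h)^{1/2}\le J(h)^{1/2}+2\|\hat\gamma-\gamma\|.$$

Also $\Lambda(\hat h)^2\le m\hat J(0)=m\|\hat\gamma\|^2$ and $E\|\hat\gamma\|^2\le\sigma_g^2$. Taking expectations, we find that $\hat\mu_{\rm ad}$ is unbiased and that

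$$N\,V(\hat\mu_{\rm ad})\le\Big(\inf_{h\in\mathcal S_\ell}J(h)^{1/2}+2d_\ell(\gamma)\Big)^2+2\sqrt m\,\sigma_g\,\eta_N(\gamma). \tag{4}$$

Moving the jumps of a fixed step function to the nearest points $j/\ell$ changes $J$ by $o(1)$. So $\inf_{\mathcal S_\ell}J\to L_H$ by Lemma 1. Moreover $N/n\to1$, and $d_\ell(\gamma)$ and $\eta_N(\gamma)$ tend to zero, as proved in Appendix A. Hence $\limsup nV(\hat\mu_{\rm ad})\le L_H$.

Replacing $\gamma$ by $\tilde\gamma=g\circ\tilde F^{-1}$ changes each of $J(h)^{1/2}$, $\sigma_g$, $d_\ell$ and $\eta_N$ by at most $2\|\tilde\gamma-\gamma\|$. By Appendix A, this tends to zero uniformly over $\mathcal N(\varepsilon_n)$. So (4) also gives $\limsup\mathcal R_n(\hat\mu_{\rm ad})\le L_H$. Theorem 1 supplies the reverse inequalities. □

# 3 Comparisons

By Section 2, $\sigma_g^2/L_H$ is the largest Asymptotic Relative Efficiency (ARE), with respect to the SRS estimator, that an unbiased adaptive JPS procedure can have. We now compare it with the efficiencies available from equal class sizes.

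### 3.1 General case

**Theorem 3.** *For every continuous $F$ and every $g$ with $0<\sigma_g^2<\infty$:*

*(i) $L_H<W_H$ for every $H\ge2$.*

*(ii) $\displaystyle 1+(H-1)\frac{\sigma_g^2}{\Lambda(\gamma)^2}\le\frac{\sigma_g^2}{L_H}\le H$.*

*(iii) $HL_H\to\Lambda(\gamma)^2\in(0,\infty]$ as $H\to\infty$.*

***Proof:*** (i) Let $R$ be the rank of $X$ in a class of size $H$. Given $U=u$, $R-1$ is binomial with parameters $(m,u)$. Put $\varphi(r)=E(\gamma(U)\mid R=r)$ and $h(u)=E(\varphi(R)\mid U=u)$. Then $h$ is a polynomial with mean $\mu_g$, and

$$W_H=E\big(\gamma(U)-\varphi(R)\big)^2=\|\gamma-h\|^2+E\,V(\varphi(R)\mid U).$$

Differentiating the binomial probabilities gives $w^2(u)h'(u)=COV(\varphi(R),R\mid U=u)$. By the Cauchy–Schwarz inequality,

$$W_H\ge\|\gamma-h\|^2+\frac1m\int w^2h'^2 .$$

If $h$ is not constant, then $w|h'|$ is continuous, vanishes at $0$ and is not identically zero. So $\int w^2h'^2>\Lambda(h)^2$, and $W_H>J(h)\ge L_H$.

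If $h$ is constant, then $W_H\ge\sigma_g^2$. Choose $s$ with $G(s)\ne0$. Then $J(\varepsilon\chi_s)=\sigma_g^2+2\varepsilon G(s)+O(\varepsilon^2)$, which is below $\sigma_g^2$ for a suitable $\varepsilon$.

(ii) For the left inequality, minimize $J(c\gamma)$ over $c$, taking $c=0$ if $\Lambda(\gamma)=\infty$. For the right one, Lemma 1 and the Cauchy–Schwarz inequality give

$$\sigma_g^2\le\big(\|\gamma-h\|+\Lambda(h)\big)^2\le(1+m)J(h).$$

(iii) Part (ii) gives $\limsup HL_H\le\Lambda(\gamma)^2$. For the converse, let $A$ be continuously differentiable with compact support in $(0,1)$ and $|A|\le w$. With $c=\int\gamma A'$, Lemma 1 gives

$$mL_H\ge mD(cA'/m)\ge c^2-c^2\|A'\|^2/m .$$

So $\liminf HL_H\ge c^2$. By the dual description of total variation, the supremum of $c$ over all such $A$ is $\Lambda(\gamma)$. □

**Corollary 1.** *For fixed $H\ge2$ and perfect ranking, the ARE of $\hat\mu_{\rm ad}$ with respect to the BRSS estimator, and with respect to the standard JPS estimator, is $W_H/L_H>1$.*

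Thus JPS does not need a larger average class size to overtake BRSS in large samples.

### 3.2 Special cases

For the CDF at a point $x_0$ with $p=F(x_0)\in(0,1)$, we have $\gamma=\chi_p$ and $\Lambda(\gamma)=\sigma_g$. By Theorem 3(ii), the optimal ARE is exactly $H$.

For the population mean, $\gamma=F^{-1}$ and

$$\Lambda(\gamma)=\int_{-\infty}^{\infty}\sqrt{F(x)(1-F(x))}\,dx .$$

By Theorem 3(iii), the optimal ARE grows linearly in $H$ if and only if this integral is finite. The next theorem reduces the computation of $L_H$ to a one-dimensional minimization.

**Theorem 4.** *Let $g$ be nondecreasing, and let $G_t$ be the least concave majorant of $G-tw$ on $[0,1]$. Then*

$$L_H=\sigma_g^2-\inf_{t>0}\Big\{\int_0^1G_t'(u)^2\,du+(H-1)t^2\Big\}.$$

***Proof:*** The function $G$ is concave and vanishes at $0$ and $1$, so $0\le G_t\le G$. Since $\gamma\in L^2$, we have $G=o(w)$ at both endpoints. Hence the contact set $\{u\in(0,1):G_t(u)=G(u)-tw(u)\}$ is compact. Outside this set, $G_t$ is locally affine. So $h_t=-G_t'$ is bounded and nondecreasing, has mean zero, and $dh_t$ is carried by the contact set.

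Put $a_t=\gamma-h_t$. Then $\langle a_t,\chi_s\rangle=G_t(s)-G(s)$ lies in $[-tw(s),0]$ and equals $-tw(s)$ on the contact set. Thus $\|a_t\|_*\le t$, and Lemma 1 gives $\langle h_t,a_t\rangle=t\Lambda(h_t)$.

For any $a$ with $\|a\|_*\le t$, it follows that $\langle h_t,a-a_t\rangle\le0$. Hence

$$\|\gamma-a\|^2=\|h_t-(a-a_t)\|^2\ge\|h_t\|^2,$$

with equality at $a=a_t$. Since $D(a)=\sigma_g^2-\|\gamma-a\|^2-m\|a\|_*^2$, the result follows from Lemma 1. □

We next show that better estimators cannot reproduce these gains when class sizes are equal.

**Theorem 5.** *Consider ordinary JPS or BRSS with class size $H$ and perfect ranking. For every $n$, the efficiency $\sigma_g^2/(nV(\hat\mu))$ of every unbiased estimator is*

*(i) at most $2H^{1-2/\alpha}$ for the mean of a Pareto population with shape $\alpha>2$;*

*(ii) at most $C_p\sqrt H$ for the CDF at a point where it equals $p\in(0,1)$, with $C_p$ depending only on $p$.*

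*The same bounds hold for $\limsup_n\sigma_g^2/\mathcal R_n(\hat\mu_n)$, for arbitrary estimators.*

***Proof:*** In ordinary JPS each measured unit receives $m$ comparisons. Under $F_\theta$, the density of $U_i$ is at most $1+\rho$. So the first inequality in (2) gives

$$\mathcal I(\theta)\le n\,\frac{1+\rho}{1-\rho}\Big(\|a\|^2+m\int\frac{A^2}{w^2}\Big).$$

The rank is uniform under every $F_\theta$. Hence the information in one JPS observation is the average of the informations in $X_{1:H},\dots,X_{H:H}$, and BRSS has the same $\mathcal I(\theta)$. (See Chen, 2000, for the parametric decomposition.) As in Theorem 1, both $nV(\hat\mu)$ for unbiased estimators and $\liminf\mathcal R_n$ for arbitrary estimators are at least

$$\frac{\langle\gamma,a\rangle^2}{\|a\|^2+m\int A^2/w^2}. \tag{5}$$

(i) Take $a$ with mean zero and supported on $\Delta=(1-1/H,1)$. Then $A$ vanishes outside $\Delta$ and $A^2/w^2\le\|a\|^2$. So the denominator in (5) is at most $2\|a\|^2$. Let $a$ approach $(\gamma-\bar\gamma)I_\Delta$ in $L^2$, where $\bar\gamma$ is the average of $\gamma$ on $\Delta$. We obtain the lower bound

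$$\frac1{2H}V\big(\gamma(U)\mid U\in\Delta\big).$$

For a Pareto population, $X$ given $U\in\Delta$ is distributed as $H^{1/\alpha}X$. The bound is therefore $\sigma_g^2H^{2/\alpha-1}/2$.

(ii) Let $d=p(1-p)/(2\sqrt H)$. Take $a=1$ on $(p-d,p)$, $a=-1$ on $(p,p+d)$ and $a=0$ elsewhere. The numerator in (5) is $d^2$. The denominator is $2d+O(Hd^3)=O(d)$, with constants depending only on $p$. □

For Pareto populations with $\alpha>2$, $\Lambda(\gamma)$ is finite. By Theorems 3 and 5, adaptive class sizes therefore reduce the asymptotic variance by a factor of at least

$$\frac{\sigma_g^2}{2\Lambda(\gamma)^2}\,H^{2/\alpha},$$

relative to any unbiased estimator from ordinary JPS or BRSS. For the CDF at a point, the factor is at least a constant times $\sqrt H$.

Table 1 shows that the gain is already substantial for small $H$ when the population is skewed. The values of $\Lambda(\gamma)$ refer to unit scale, and $\mathrm B$ is the beta function.

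Table 1. ARE with respect to SRS for the mean: exact value for standard JPS and BRSS / lower bound for $\hat\mu_{\rm ad}$ from Theorem 3(ii)

| Population | $\Lambda(\gamma)$ | $H=3$ | $H=5$ | $H=10$ |
|---|---|---|---|---|
| Uniform | $\pi/8$ | 2.00 / 2.08 | 3.00 / 3.16 | 5.50 / 5.86 |
| Exponential | $\pi/2$ | 1.64 / 1.81 | 2.19 / 2.62 | 3.41 / 4.64 |
| Weibull (shape 0.5) | $\pi(1+2\log2)$ | 1.24 / 1.71 | 1.42 / 2.42 | 1.81 / 4.20 |
| Pareto (shape 4) | $\frac14\mathrm B(\frac32,\frac14)$ | 1.35 / 1.58 | 1.62 / 2.16 | 2.11 / 3.61 |
| Pareto (shape 2.5) | $\frac25\mathrm B(\frac32,\frac1{10})$ | 1.15 / 1.31 | 1.24 / 1.62 | 1.39 / 2.40 |

# 4 Ranking class sizes chosen by stopping rules

The unbiasedness of $\hat\mu_{\rm ad}$ relies on perfect ranking. In this section, each unit has a continuously distributed score, the pairs of values and scores are i.i.d., and units are ranked by their scores. This includes perfect ranking and the error model of Dell and Clutter (1972).

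Add auxiliary units to the class of a measured unit one at a time, and let $R^{(k)}$ be its rank when the class has size $k$. Whatever the population and the score, $R^{(k)}$ is uniform on $\{1,\dots,k\}$. The ranks form a Markov chain that moves from $r$ to $r+1$ with probability $r/(k+1)$ and otherwise stays at $r$.

A *rule* is a bounded stopping time $K\ge1$ of this chain, applied separately to each measured unit. It gives a design with budget $H$ if $E(K)\le H$. We post-stratify on $S=(K,R^{(K)})$, whose probabilities $\pi_s$ are known. Following Doss et al. (1979), let

$$\tilde\mu_K=\sum_{s:\,\pi_s>0}\frac{\pi_s\,\bar g_s}{q_s},\qquad q_s=1-(1-\pi_s)^n .$$

Here $\bar g_s$ is the mean of $g(X_i)$ in post-stratum $s$, or zero if that post-stratum is empty. Write $W(K)=E\,V(g(X)\mid S)$.

We use the following condition: $\gamma$ is continuously differentiable on $(0,1)$, and for some $C_0$ and some $0<\delta<1/2$,

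$$|\gamma'(u)|\le C_0\,[u(1-u)]^{-3/2+\delta}. \tag{6}$$

It implies $\Lambda(\gamma)<\infty$. For the mean, it holds for normal, gamma, beta and Weibull populations, and for Student and Pareto populations with finite variance.

**Theorem 6.** *(i) For every rule and every ranking score, $\tilde\mu_K$ is unbiased and $nV(\tilde\mu_K)\to W(K)\le\sigma_g^2$.*

*(ii) Under perfect ranking and (6),*

$$\lim_{H\to\infty}\frac{\inf\{W(K):E(K)\le H\}}{L_H}=1 .$$

*(iii) For $H\ge4$, let $c=\lfloor(H-1)/3\rfloor$ and*

$$K_H=\min\Big\{k\ge c:\ \min\big(R^{(k)},\,k+1-R^{(k)}\big)\ge\frac{c}{(1+\log(k/c))^2}\Big\}.$$

*Then $K_H$ is a rule with $E(K_H)\le H$. Under perfect ranking, $W(K_H)=O(1/H)$ for every $\gamma$ satisfying (6), with a constant depending on $C_0$ and $\delta$.*

***Proof:*** (i) Let $n_s$, $\mu_s$ and $\sigma_s^2$ be the sample size, mean and variance of post-stratum $s$. Given the post-stratum labels, $\tilde\mu_K$ has mean $\sum_s\pi_s\mu_sI\{n_s>0\}/q_s$. This has expectation $\mu_g$ and exponentially small variance. The conditional variance is

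$$\sum_s\frac{\pi_s^2\sigma_s^2}{q_s^2}\,\frac{I\{n_s>0\}}{n_s}.$$

The variable $nI\{n_s>0\}/n_s$ tends to $1/\pi_s$ a.s. It is at most $n$, and exceeds $2/\pi_s$ with exponentially small probability. So its expectation tends to $1/\pi_s$, and the result follows.

For the remaining parts, put $v(k,r)=V(g(X_{r:k}))$, $r'=\min(r,k+1-r)$ and $f=w|\gamma'|$. Under perfect ranking, the conditional law of $U$ given any rank path ending at $(k,r)$ is Beta$(r,k+1-r)$. Hence $W(K)=E\,v(K,R^{(K)})$. As proved in Appendix B,

$$v(k,r)\le\frac Ck\Big(\frac k{r'}\Big)^{2-2\delta}, \tag{7}$$

$$\limsup_{k\to\infty}k\,v(k,r_k)\le f(u)^2\quad\text{if } r_k/k\to u\in(0,1). \tag{8}$$

(ii) For $0<\varepsilon\le1$, let

$$K(\varepsilon)=\min\{k:\ v(k,R^{(k)})\le\varepsilon^2k\}.$$

If $K(\varepsilon)>k$, then (7) shows that the rank at size $k$ satisfies $r'/k<(\sqrt C/(\varepsilon k))^{1/(1-\delta)}$. Since $r'\ge1$, this is impossible for large $k$, so $K(\varepsilon)$ is bounded. Since $R^{(k)}$ is uniform,

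$$P\big(K(\varepsilon)>k\big)\le2\Big(\frac{\sqrt C}{\varepsilon k}\Big)^{1/(1-\delta)} .$$

The exponent exceeds one, so the variables $\varepsilon K(\varepsilon)$ are uniformly integrable.

Almost surely, $R^{(k)}/k\to U$. By (8), for any $y>f(U)$ the stopping condition holds at $k=\lceil y/\varepsilon\rceil$ once $\varepsilon$ is small. Thus $\limsup_{\varepsilon\to0}\varepsilon K(\varepsilon)\le f(U)$ a.s., and

$$\limsup_{\varepsilon\to0}\varepsilon\,E\,K(\varepsilon)\le E f(U)=\Lambda(\gamma).$$

Fix $\lambda>\Lambda(\gamma)$ and take $\varepsilon=\lambda/H$. For large $H$, we get $E\,K(\varepsilon)\le H$ and

$$W(K(\varepsilon))\le\varepsilon^2E\,K(\varepsilon)\le\lambda^2/H .$$

On the other hand, part (i) and Theorem 1 give $W(K)\ge L_H$ for every rule with $E(K)\le H$. Since $HL_H\to\Lambda(\gamma)^2$, letting $\lambda\downarrow\Lambda(\gamma)$ completes the proof.

(iii) The threshold eventually falls below one, so $K_H$ is bounded. Uniformity of $R^{(k)}$ gives

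$$E(K_H)\le c+1+\sum_{k>c}\frac{2c}{k(1+\log(k/c))^2}\le3c+1\le H .$$

At stopping, put $x=K_H/c\ge1$. Then $K_H/r'\le x(1+\log x)^2$, and (7) gives

$$v\big(K_H,R^{(K_H)}\big)\le\frac Cc\,x^{1-2\delta}(1+\log x)^4\le\frac{C'x}{c}.$$

So $W(K_H)\le C'E(K_H)/c^2\le4C'/c$. □

**Remark 1.** For fixed $H$, these rules need not come close to $L_H$. Suppose that the path $1,1,1,\dots$ stops at size $k_0$. Then $H\ge E(K)\ge1+\sum_{k<k_0}1/k$, so $k_0\le e^{H-1}$. For $\gamma=\chi_p$ and perfect ranking, the post-stratum $(k_0,1)$ contributes $(1-p)^{k_0}[1-(1-p)^{k_0}]/k_0$ to $W(K)$. Hence the best ARE of $\tilde\mu_K$ tends to $1$ as $p\to0$, while that of $\hat\mu_{\rm ad}$ is $H$ for every $p$.

**Remark 2.** Unbalanced ranked set sampling with Neyman allocation has asymptotic variance $(H^{-1}\sum_r v(H,r)^{1/2})^2$. Under (6), the bounds (7) and (8) show that this is at most $(\Lambda(\gamma)^2+o(1))/H$. That design selects the units to be measured, so Theorem 1 does not cover it, and we do not claim to improve on it. Adaptive JPS reaches the constant $\Lambda(\gamma)^2$ while the measured units remain a simple random sample.

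# 5 Conclusion

We determined the smallest asymptotic variance attainable by perfectly ranked JPS with a given average class size, for every continuous population with $0<\sigma_g^2<\infty$. It is strictly smaller than that of the BRSS estimator, and an unbiased procedure attains it without knowledge of the population. The efficiency with respect to SRS never exceeds $H$, and it equals $H$ for the CDF at a point. For Pareto populations with finite variance, the slow growth of efficiency with $H$ is a consequence of using equal class sizes.

The optimal procedure assumes perfect ranking and assigns very large classes to a few measured units. Stopping rules give unbiased estimators under any ranking score. Under perfect ranking and (6), suitably tuned rules are first-order optimal as $H\to\infty$. All attainment results let $n\to\infty$ first, and the best design for a given small sample remains open.

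# Appendix

**A.**

**Lemma 3.** *The quantities $d_\ell(\gamma)$ and $\eta_N(\gamma)$ are seminorms in $\gamma$, bounded by $2\|\gamma\|$. For each $\gamma\in L^2$, they tend to zero as $\ell,N\to\infty$. Also,*

$$e_\varepsilon(\gamma)=\sup_{\tilde F\in\mathcal N(\varepsilon)}\|g\circ\tilde F^{-1}-\gamma\|\to0\quad\text{as }\varepsilon\to0 .$$

***Proof:*** Lipschitz functions are dense in $L^2$. So it suffices to show that each quantity is a seminorm, bounded uniformly in its index, that tends to zero for Lipschitz $\gamma$.

We have $\hat\gamma(u)=\gamma(U_{\lceil\ell u\rceil:\ell})$, which is linear in $\gamma$. Since $\|\hat\gamma\|^2$ is the pilot sample variance with divisor $\ell$, we get $d_\ell\le2\|\gamma\|$. Also $E(U_{\lceil\ell u\rceil:\ell}-u)^2=O(1/\ell)$ uniformly in $u$. Hence $d_\ell\to0$ for Lipschitz $\gamma$.

The function $G$ is linear in $\gamma$, and $|G|\le\|\gamma\|w$. Concavity of $w$ gives $E\,w(U_{(j)})\le w(p_j)$, so $\eta_N\le2\|\gamma\|$. For bounded $\gamma$,

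$$|E\,G(U_{(j)})-G(p_j)|\le2\|\gamma\|_\infty E|U_{(j)}-p_j|\le\frac{2\|\gamma\|_\infty\,w(p_j)}{\sqrt{N+2}},$$

so $\eta_N\to0$.

Finally, let $\varepsilon<1$. Each $\tilde F\in\mathcal N(\varepsilon)$ equals $\phi\circ F$, for an absolutely continuous bijection $\phi$ of $[0,1]$ with $|\phi'-1|\le\varepsilon$. Then $g\circ\tilde F^{-1}=\gamma\circ\phi^{-1}$, and a change of variables gives $\|\gamma\circ\phi^{-1}\|^2\le(1+\varepsilon)\|\gamma\|^2$. So $e_\varepsilon$ is a seminorm bounded by $3\|\gamma\|$. For Lipschitz $\gamma$ it is $O(\varepsilon)$, because $|\phi^{-1}(u)-u|\le\varepsilon$. □

**B.**

**Lemma 4.** *Condition (6) implies (7), with $C$ depending only on $C_0$ and $\delta$, and it implies (8).*

***Proof:*** Let $Y$ have the Beta$(r,k+1-r)$ density $\beta$, so that $v(k,r)=V(\gamma(Y))$. The kernel $\kappa(s,t)=COV(I\{Y>s\},I\{Y>t\})$ is symmetric and nonnegative, and

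$$\int_0^1\kappa(s,t)\,dt=COV\big(I\{Y>s\},Y\big)=\frac{s(1-s)\beta(s)}{k+1}.$$

Hoeffding's covariance identity therefore gives the classical Poincaré inequality for the beta law:

$$v(k,r)=\iint\kappa(s,t)\gamma'(s)\gamma'(t)\,ds\,dt\le\iint\kappa(s,t)\gamma'(s)^2\,ds\,dt=\frac{E f(Y)^2}{k+1}. \tag{9}$$

For fixed $q>0$ and integers $r>q$,

$$E\,Y^{-q}=\frac{\Gamma(r-q)\Gamma(k+1)}{\Gamma(r)\Gamma(k+1-q)}\le C_q\Big(\frac kr\Big)^q.$$

The same applies to $1-Y$. Since $1/(Y(1-Y))=1/Y+1/(1-Y)$,

$$E\,[Y(1-Y)]^{-q}\le C_q'\,(k/r')^q\qquad\text{whenever } r'>q. \tag{10}$$

By (6), $f(u)^2\le C_0^2[u(1-u)]^{-(2-2\delta)}$. If $r'\ge2$, then (7) follows from (9) and (10) with $q=2-2\delta$.

If $r'=1$, integrate (6) to obtain $|\gamma(u)-\gamma(1/2)|^2\le C_1[u(1-u)]^{-(1-2\delta)}$. Then (10) with $q=1-2\delta$ gives $v(k,r)\le Ck^{1-2\delta}$, which is (7).

If $r_k/k\to u\in(0,1)$, then $Y\to u$ in probability. By (10) with $q=4$, $Ef(Y)^4$ is bounded for large $k$. Since $f$ is continuous, $Ef(Y)^2\to f(u)^2$, and (9) gives (8). □
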